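# Sharp Near-orthogonality Thresholds for the Low-rank Bias of Gradient Descent in Two-layer ReLU and Leaky ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kou, Chen and Gu (2023) proved that gradient descent gives two-layer networks a low stable rank when $\kappa=n\max_{i\ne k}|\langle x_i,x_k\rangle|/\min_i\|x_i\|^2$ is sufficiently small. We determine how small $\kappa$ has to be. For leaky ReLU with slope $\gamma$, the threshold for convergence of the stable rank to $1$ is exactly $\kappa=\gamma$, where the known condition was $\kappa\le c\gamma^4$. For ReLU and leaky ReLU, the threshold for bounded stable rank is exactly $\kappa=1$. At that value there are linearly independent data on which gradient descent reaches stable rank $\Omega(n)$. One family of examples gives both obstructions, together with an explicit lower bound in between. For ReLU this bound is $(2-\kappa)/(1-\kappa)$, and we prove that it is the asymptotically exact worst case for every $\kappa<1/3$.

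## 1 Introduction

Nearly-orthogonal data are one of the few settings in which the implicit bias of a nonlinear network can be followed from random initialization to infinite time. Frei et al. (2023) showed that gradient flow on such data produces leaky ReLU networks of rank at most two. Kou et al. (2023) treated gradient descent. The stable rank of the neurons of each sign tends to $1$ for leaky ReLU, and is bounded by a constant for ReLU.

These theorems need the parameter $\kappa$ to be small, so that the losses of all examples remain comparable. Their proofs do not tell us whether the low-rank bias itself needs this. We therefore ask:

> *How far from orthogonal can the data be before gradient descent loses its low-rank bias?*

Our answer is organized around the function

$$
\Psi(\kappa,\gamma)=\begin{cases}1,&0\le\kappa\le\gamma,\\[2pt] \kappa/\gamma,&\gamma<\kappa<\frac{2\gamma}{1+\gamma},\\[2pt] 1+\Big(\frac{1-\gamma}{1+\gamma}\Big)^2\frac1{1-\kappa},&\frac{2\gamma}{1+\gamma}\le\kappa<1,\end{cases}
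$$

with the convention $\Psi(0,0)=2$. The contributions are as follows.

- We construct data on which the limiting stable rank is at least $\Psi(\kappa,\gamma)-o(1)$ for $\kappa<1$, and $\Omega(n)$ for $\kappa=1$. The construction allows arbitrarily large width and arbitrarily small initialization and step size.
- For leaky ReLU and every $\kappa<\gamma$, the stable rank converges to $1$. The sharp rate is $1/\log^2t$.
- For ReLU and leaky ReLU and every $\kappa<1$, the limiting stable rank is bounded independently of the sample size, dimension and width.
- The bound $\Psi$ is exact when $2\gamma/(1+\gamma)\le\kappa<1/(3+4\gamma)$. For small $\kappa$ it is exact up to a factor $1+O(\kappa)$ at every slope.

## 2 Related Work

**Implicit bias and rank.** Gradient flow on homogeneous networks approaches Karush–Kuhn–Tucker (KKT) points of the max-margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). Schechtman and Schreuder (2025) proved this for the limit points of nonsmooth gradient descent, assuming that the normalized margin stays positive. Low rank is also known for orthogonally separable data (Phuong and Lampert, 2021; Min et al., 2024). In the negative direction, Timor et al. (2023) found rank-two limits for two examples with vector outputs and square loss.

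**Orthogonal and nearly-orthogonal data.** For regression, Boursier et al. (2022) and Town et al. (2026) analyze exactly orthogonal inputs. Lai et al. (2026) allow near-orthogonality with a sufficiently small constant. For classification, the usual tool is a bound on the ratio of losses between examples (Chatterji and Long, 2021; Frei et al., 2023; Kou et al., 2023). Our upper bounds use no such ratio after a short initial phase.

## 3 Preliminaries

**Notation.** The stable rank is $\mathrm{sr}(A)=\|A\|_F^2/\|A\|_2^2$. We write $\circ$ for the entrywise product and $\Delta$ for the change in one iteration. The symbols $\mathbb E_r$ and $\mathrm{Var}_r$ refer to a uniform index $r\in[m]$. For vectors, $\mathrm{Var}_r(v_r)=\mathbb E_r\|v_r-\mathbb E_rv_r\|^2$.

**Data.** For $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, let $R_{\min}$ and $R_{\max}$ be the smallest and largest input norms. Put $R=R_{\max}/R_{\min}$ and $p=\max_{i\ne k}|\langle x_i,x_k\rangle|$. We call the data *$\kappa$-orthogonal* if $np\le\kappa R_{\min}^2$ and both labels occur.

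**Two-layer network.** We use the model of Kou et al. (2023):
$$f(W,x)=\mathbb E_r\,\sigma(\langle w_{+1,r},x\rangle)-\mathbb E_r\,\sigma(\langle w_{-1,r},x\rangle),\qquad \sigma(z)=\max\{\gamma z,z\}.$$
Here $\gamma\in[0,1)$, and $\gamma=0$ is ReLU. The matrix $W_j$ has rows $w_{j,r}$.

**Gradient descent.** The initial entries are i.i.d. $\mathcal N(0,\sigma_0^2)$. We run gradient descent with step size $\eta$ on $L(W)=\frac1n\sum_i\ell(y_if(W,x_i))$, where $\ell(z)=\log(1+e^{-z})$ and $\sigma'(0)=1$. Our upper bounds assume
$$m\ge C\log\frac n\delta,\qquad \eta\le\frac{nm}{CR_{\max}^2},\qquad \sigma_0\le\frac1{CR_{\max}\sqrt{\log(mn/\delta)}}.\tag{1}$$
These conditions have the same form as those of Kou et al., but $C$ may depend on $\kappa,\gamma,R$.

## 4 Main Results

**Theorem 4.1 (Lower bound).** Let $0\le\gamma<\kappa\le1$ and $\varepsilon>0$. For all sufficiently large $n$ and all $d\ge n$, there is a $\kappa$-orthogonal set of $n$ linearly independent unit vectors with the following property. Given $\delta\in(0,1)$, let $m$ be sufficiently large, let $\sigma_0$ be sufficiently small given $m$, and let $\eta\le nm\sigma_0^2$. Then, with probability at least $1-\delta$,
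$$\liminf_{t\to\infty}\mathrm{sr}(W_{+1}^{(t)})\ge\begin{cases}\Psi(\kappa,\gamma)-\varepsilon,&\kappa<1,\\ (1-\gamma)^2n/30,&\kappa=1.\end{cases}$$

In the next three theorems, the data are arbitrary $\kappa$-orthogonal data and (1) holds with $C$ sufficiently large. Each conclusion holds for both $j=\pm1$ with probability at least $1-\delta$. Rates in $t$ hide all other parameters.

**Theorem 4.2 (Leaky ReLU networks).** Let $\gamma\in(0,1)$.

- If $\kappa<\gamma$, then $\mathrm{sr}(W_j^{(t)})=1+O(1/\log^2t)$. If also $d\ge n+2$, the error term is $\Theta(1/\log^2t)$.
- If $\kappa<1$, then $\displaystyle\limsup_{t\to\infty}\mathrm{sr}(W_j^{(t)})\le1+\frac{(1-\gamma)^2}{4\gamma}\cdot\frac{1+\kappa}{1-\kappa}$.

**Theorem 4.3 (ReLU networks).** If $\gamma=0$ and $\kappa<1$, then $\limsup_{t\to\infty}\mathrm{sr}(W_j^{(t)})$ is at most a constant depending only on $\kappa$ and $R$.

**Theorem 4.4 (Optimal constant).**

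- Let $2\gamma/(1+\gamma)\le\kappa<1/(3+4\gamma)$ and $\varepsilon>0$. Allow $C$ to depend on $\varepsilon$, and let $n\ge C$. Then $\limsup_{t\to\infty}\mathrm{sr}(W_j^{(t)})\le\Psi(\kappa,\gamma)+\varepsilon$.
- There are absolute constants $c_0,C_0>0$ such that $0<\gamma\le\kappa\le c_0$ implies $\limsup_{t\to\infty}\mathrm{sr}(W_j^{(t)})\le(1+C_0\kappa)\kappa/\gamma$.

**Remark 4.5.** The order $n$ in Theorem 4.1 is the largest possible, because the weights diverge and move only in the span of the data. The example has a single negative point. Label imbalance does not cause the blow-up: Appendix B also gives balanced $2$-orthogonal data on which ReLU networks reach stable rank $\Omega(n)$.

**Comparison with previous work.** For leaky ReLU, Kou et al. (2023) require $\kappa\le\gamma^4/(CR^2)$ and obtain the rate $O(1/\log t)$. Frei et al. (2023) require $\kappa\le\gamma^3/(3R^2)$ for gradient flow. Theorems 4.1 and 4.2 give the optimal exponent and leading constant for gradient descent, remove $R$ from the condition on $\kappa$, and give the optimal rate.

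For ReLU, Kou et al. prove an unspecified bound for sufficiently small $\kappa$, and compute the value $2$ on an orthogonal example. We obtain the full range of $\kappa$ in which a bound exists, and the best bound for $\kappa<1/3$. Their example is the endpoint $\Psi(0,0)$.

## 5 Overview of Proof Techniques

### 5.1 Analysis of the Simplex Example

Take unit vectors with a common inner product $-p$. Give them the same label and approximately equal losses. If a neuron has average slope $\bar s$ on these points, each inactive point receives a push proportional to $\gamma-\kappa\bar s$. Points are therefore activated only until
$$\bar s=\max\{(1+\gamma)/2,\ \gamma/\kappa\}.$$
The remaining randomness in the activation pattern has variance $(1-\bar s)(\bar s-\gamma)$ and is spread over about $n$ directions. The mean neuron lies along the sum of the inputs, where the Gram matrix has eigenvalue about $1-\kappa$. This gives
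$$1+\frac{(1-\bar s)(\bar s-\gamma)}{(1-\kappa)\bar s^2}=\Psi(\kappa,\gamma).$$
Appendix B proves that the losses stay balanced and that the pattern freezes for all time.

### 5.2 Analysis of Activation Pattern

The example with the smallest margin has the largest gradient. For every $\kappa<1$, this gradient outweighs the interference of all other examples, so the smallest margin increases on its active neurons (Lemma A.1). In Theorems 4.2 and 4.4, losing an active neuron would force a margin below the resulting lower bound.

For ReLU with $\kappa$ near $1$, we allow neurons to be lost. A running-minimum argument, as in Skorokhod reflection, bounds the surviving fraction by an earlier ratio of margin to accumulated gradient (Lemma D.1).

### 5.3 Analysis of Margin

These two estimates alone give only polynomial growth of the margin in the accumulated gradient. To obtain linear growth we use the normalized-margin argument of Lyu and Li (2020). Its chain rule fails for steps that cross a kink. We recover it on windows of steps, choosing the window length by quantitative differentiation (Lemma D.3). The error does not depend on $n$, $m$ or $d$.

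## 6 Conclusion and Future Work

The low-rank bias on nearly-orthogonal data has two sharp thresholds. Convergence to stable rank one can fail above $\kappa=\gamma$, and boundedness can fail at $\kappa=1$. We have not shown that $\Psi$ is exact everywhere between them. In particular, our ReLU bound for $1/3\le\kappa<1$ is finite but does not match $\Psi$. The exact thresholds under a restriction to balanced labels also remain open.

## A Preliminary Lemmas

By rescaling, assume $R_{\min}=1$. Put $\alpha=\eta/(nm)$ and $G_{ik}=y_iy_k\langle x_i,x_k\rangle$. Omitting the time index, define
$$f_i=y_if(W,x_i),\quad g_i=\frac{\alpha}{1+e^{f_i}},\quad z_{j,r,i}=jy_i\langle w_{j,r},x_i\rangle,\quad s_{j,r,i}=\sigma'(\langle w_{j,r},x_i\rangle).$$
Let $f_*=\min_if_i$, $g_*=\max_ig_i$, $\bar g=\frac1n\sum_ig_i$ and $\beta=\max|z^{(0)}_{j,r,i}|$. The accumulated quantities are
$$\Lambda_i^{(t)}=\sum_{u<t}g_i^{(u)},\quad a_{j,r,i}^{(t)}=\sum_{u<t}g_i^{(u)}s_{j,r,i}^{(u)},\quad \tau_t=\sum_{u<t}g_*^{(u)},\quad T_t=\sum_{u<t}\bar g^{(u)}.$$
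The decomposition of Cao et al. (2022) and Kou et al. (2023) reads
$$w_{j,r}=w_{j,r}^{(0)}+j\sum_ia_{j,r,i}y_ix_i,\qquad z_{j,r}=z_{j,r}^{(0)}+Ga_{j,r},\qquad \gamma\Lambda_i\le a_{j,r,i}\le\Lambda_i\le\tau.\tag{2}$$

A *pair* consists of a neuron $(j,r)$ and an example $i$. It is *own* if $j=y_i$ and *opposite* otherwise. It is *active* if $s_{j,r,i}=1$. This means $z\ge0$ for an own pair and $z\le0$ for an opposite pair. Let $q_i$ be the fraction of the own pairs of $i$ that are active, and let $q=\min_iq_i$. We have
$$f_i=\mathbb E_r\sigma(z_{y_i,r,i})-\mathbb E_r\sigma(-z_{-y_i,r,i}).\tag{3}$$
For $\kappa\le1$, (2) and (3) give
$$|\Delta z_{j,r,i}-G_{ii}g_is_{j,r,i}|\le\kappa\bar g,\qquad|\Delta z_{j,r,i}|\le2R^2g_*,\qquad|f_i|\le2\beta+4R^2\tau.\tag{4}$$
In particular $\tau_t\to\infty$, since otherwise $g_*$ would be bounded below. The function $\log(1+e^f)$ is $1$-Lipschitz, so
$$g_i/g_*\ge e^{-(f_i-f_*)}\ge1-4\beta-8R^2\tau.\tag{5}$$
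The off-diagonal part $\tilde G$ of $G$ has spectral norm at most $\kappa$. Hence
$$(1-\kappa)\sum_iG_{ii}v_i^2\le v^\top Gv\le(1+\kappa)\sum_iG_{ii}v_i^2.\tag{6}$$
A matrix $V$ with rows $v_r$ satisfies $\|V\|_2^2\ge m\|\mathbb E_rv_r\|^2$, so
$$\mathrm{sr}(V)\le1+\mathrm{Var}_r(v_r)/\|\mathbb E_rv_r\|^2.\tag{7}$$

Let $b_{r,i}$ indicate that the own pair $(y_i,r,i)$ is initially active. For $i\ne k$ in one class, the Gaussian arcsine formula gives $|\mathrm{Cov}(b_{r,i},b_{r,k})|\le p/4$. Fix $\omega>0$. If $C$ in (1) is large enough, Gaussian tail bounds and Hoeffding's inequality give, with probability at least $1-\delta$,
$$\alpha,\beta\le\omega,\qquad|\mathbb E_rb_{r,i}-\tfrac12|\le\omega,\qquad|\mathrm{Cov}_r(b_{r,i},b_{r,k})|\le\omega+p.\tag{8}$$
Appendices C–E work on this event, with $\omega$ a sufficiently small constant chosen last. There $c$, $C$ and the constants in $O(\omega)$ depend only on $\kappa,\gamma,R$. The symbol $O(1)$ means bounded in $t$.

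**Lemma A.1 (Smallest margin).** Suppose $4\alpha\le1-\kappa$. Define
$$\hat f_i=\mathbb E_r\sigma(z_{y_i,r,i})-\mathbb E_r\sigma(-z_{-y_i,r,i}-\alpha),\qquad\hat f=\min_i\hat f_i.$$
Then $f_*\le\hat f\le f_*+\alpha$ and
$$\Delta\hat f\ge q\big((1-4\alpha)g_*-\kappa\bar g\big)-2\gamma\kappa g_*.$$
If $(1-4\alpha)\gamma\ge\kappa$, the last term can be dropped.

*Proof.* The first claim holds because $\sigma$ is nondecreasing and $1$-Lipschitz. By (4), no $z$ falls by more than $\kappa g_*\le\alpha$ in one step. An example with $\hat f_i\ge\hat f+3\alpha$ therefore ends the step at or above $\hat f+\alpha$, which suffices.

Any other example has $f_i\le f_*+4\alpha$, so $g_i\ge(1-4\alpha)g_*$. Each of its active pairs increases by at least $(1-4\alpha)g_*-\kappa\bar g\ge0$. The active own pairs give the first term. An inactive pair that decreases stays in the region where its summand in $\hat f_i$ has slope $\gamma$. All such pairs together cost at most $2\gamma\kappa g_*$. If $(1-4\alpha)\gamma\ge\kappa$, none of them decreases. ∎

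## B Stable Rank on Simplex Data

*Proof of Theorem 4.1.* Let $N=n-1$. Take unit vectors $x_1,\dots,x_N$ with label $+1$ and pairwise inner product $-p$. Take a unit vector $x_n$ with label $-1$, orthogonal to them. Put $\lambda=1-(N-1)p$. Choose $p\in[(1-n^{-2})\kappa/n,\kappa/n]$ so that, if $\gamma>0$, the number $\gamma\lambda/((1-\gamma)p)$ is not an integer. Let $k_*$ be its ceiling.

The positive points have Gram matrix $(1+p)I-p\mathbf{11}^\top$. Its eigenvalues are $1+p$ and $\lambda\ge2/n$, so these vectors exist and are independent. Also
$$\frac{k_*}N\to\frac{\gamma(1-\kappa)}{(1-\gamma)\kappa}<1,$$
so we may assume $k_*<N$. The indices $i\le N$ form a closed system. In Steps 1 and 2, $G,g,g_*,\Lambda,\tau$ refer to these indices only.

**Step 1: the limiting pattern.** Suppose the positive neuron $r$ starts with $k_r$ active pairs. Let $s_r^\infty\in\{\gamma,1\}^N$ equal $1$ exactly on the $\max\{k_r,k_*\}$ largest coordinates of $z_{+1,r}^{(0)}$. These vectors are i.i.d. with exchangeable coordinates, and their law does not depend on $\sigma_0$. Write
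$$S=\mathbb E[s_1^\infty s_1^{\infty\top}]=v_1I+v_2\mathbf{11}^\top,\qquad K=G\circ(S+\gamma^2\mathbf{11}^\top).$$
Let $\hat S,\hat K$ be the same matrices with $\mathbb E_r$ in place of the expectation.

The diagonal of $K$ is positive and its other entries are nonpositive. Thus $K=\nu I-\nu'\mathbf{11}^\top$ with $\nu>0$. Moreover $K\mathbf 1$ is a positive multiple of $\mathbf 1$, because $\mathbf 1^\top K\mathbf 1\ge\mathbb E[s_1^{\infty\top}Gs_1^\infty]>0$.

Call a time *balanced* if $|f_i-f_k|\le\xi$ for all $i,k\le N$. At such a time $g_i\ge e^{-\xi}g_*$.

Consider a positive neuron with $k$ active pairs. If all $g_i$ are equal, then $\Delta z/g_*$ is at least $\lambda$ on active pairs and equals $\gamma\lambda-(1-\gamma)pk$ on inactive pairs. By continuity, there is $c>0$ such that for all sufficiently small $\xi$ the following hold at balanced times.

1. Active pairs of positive neurons increase.
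2. Their inactive pairs increase by at least $cg_*$ if $k<k_*$, and do not increase if $k\ge k_*$.
3. Entrywise, $Gg\ge0$ and $Kg\ge cg_*\mathbf 1$.

For $\gamma=0$, item 2 follows directly from the negativity of the off-diagonal entries of $G$.

For large $m$, every entry of $\hat S-S$ is at most $\xi^2$ in absolute value with probability at least $1-\delta/2$. Given $m$, choose $B$ so that, with probability at least $1-\delta/2$, we have $\beta\le B\sigma_0$ and the coordinates of each $z_{+1,r}^{(0)}$ are $\sigma_0/B$ apart. We work on both events and recall that $\alpha\le\sigma_0^2$. In Step 2, implied constants do not depend on $\sigma_0,\alpha,t$.

**Step 2: every time is balanced.** Time $0$ is balanced for small $\sigma_0$. Suppose all times before $t$ are balanced.

While a positive neuron has fewer than $k_*$ active pairs, item 2 gives $\tau\le\beta/c=O(\sigma_0)$. By (5), $|\Lambda_i-\Lambda_k|=O(\sigma_0^2)$ during this period. The difference between two inactive coordinates has therefore changed by only
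$$\gamma(1+p)(\Lambda_i-\Lambda_k)=O(\sigma_0^2).$$
A single step also moves a coordinate by $O(\sigma_0^2)$. Both quantities are much smaller than $\sigma_0/B$. So pairs are activated one at a time, in the order of their initial values, until the pattern is $s_r^\infty$. Items 1 and 2 then freeze it. Consequently, through time $t$,
$$a_{+1,r}=s_r^\infty\circ\Lambda+O(\sigma_0),\qquad\sigma(z_{+1,r})=s_r^\infty\circ G(s_r^\infty\circ\Lambda)+O(\sigma_0).\tag{9}$$
Before the pattern freezes, (9) holds because all its terms are $O(\sigma_0)$.

For a negative neuron, put $e=a_{-1,r}-\gamma\Lambda\ge0$. The coordinate $e_i$ grows only when $z_{-1,r,i}\le0$, and then by at most $\alpha$. Since $G\Lambda\ge0$, this requires $e_i\le\beta+(1-\lambda)\|e\|_\infty$. By induction,
$$\|e\|_\infty\le(\alpha+\beta)/\lambda.\tag{10}$$
Hence $-\sigma(-z_{-1,r})=\gamma^2G\Lambda+O(\sigma_0)$.

Put $\phi=\hat K\Lambda$. We have shown that $f_i=\phi_i+O(\sigma_0)$ through time $t$. For small $\xi$, item 3 gives $\hat Kg\ge0$, so $f_i\ge-1$.

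Suppose $\phi_i-\phi_k\ge\xi/2$ at some time before $t$. Then $f_i-f_k\ge\xi/4$. The derivative of $\log(1+e^f)$ is at least $1/4$ on $[-1,\infty)$, so $g_i\le e^{-\xi/16}g_k$. For small $\xi$ it follows that
$$\Delta(\phi_i-\phi_k)\le-\nu\xi g_*/20+2N\xi^2g_*\le0.$$
At any other time, this difference changes by $O(\alpha)$. Thus $\phi_i-\phi_k\le\xi/2+O(\alpha)$ at time $t$, and time $t$ is balanced.

**Step 3: the spectrum.** Balance gives $\Lambda_i/\Lambda_1\in[e^{-\xi},e^\xi]$ for $i\le N$. From (2) and (3),
$$f_1\le2\Lambda_1+2\beta,\qquad f_n\ge\gamma\Lambda_n-2\beta,\qquad a_{+1,r,n}\le\gamma\Lambda_n+\alpha+\beta.$$
Lemma F.2 gives $2\Lambda_1\ge\log t-O(1)$ and $\gamma\Lambda_n\le\log t+O(1)$. By (9),
$$W_{+1}/(\sqrt m\,\Lambda_1)=A+A'+o(1).$$
Here $A$ has rows $m^{-1/2}\sum_{i\le N}s_{r,i}^\infty(\Lambda_i/\Lambda_1)x_i$. The rows of $A'$ are parallel to $x_n$, and $\|A'\|_2\le2$. Since $AA'^\top=0$,
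$$\mathrm{sr}(A+A')\ge\|A\|_F^2/(\|A\|_2^2+4).\tag{11}$$
As $\xi\to0$, the squared singular values of $A$ approach the eigenvalues of $GS$, uniformly in $t$. These eigenvalues are $\lambda(v_1+Nv_2)$, once, and $(1+p)v_1$, with multiplicity $N-1$.

The initial activations have mean $1/2$ and are negatively correlated. So $k_r/N\to1/2$ in probability as $n\to\infty$. The average coordinate of $s_r^\infty$ therefore tends to $\bar s=\max\{(1+\gamma)/2,\gamma/\kappa\}$. It follows that
$$v_2\to\bar s^2,\qquad v_1\to(1-\bar s)(\bar s-\gamma),\qquad\lambda\to1-\kappa.$$
Choose $n$ large and then $\xi$ small. For $\kappa<1$, the right side of (11) is then within $\varepsilon$ of
$$1+\frac{(1-\bar s)(\bar s-\gamma)}{(1-\kappa)\bar s^2}=\Psi(\kappa,\gamma).$$
For $\kappa=1$ we have $\lambda\le3/n$, so every eigenvalue of $GS$ is at most $3$. Since $v_1\to(1-\gamma)^2/4$, the right side of (11) exceeds $(1-\gamma)^2n/30$. ∎

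For Remark 4.5, take $\gamma=0$ and the simplex above with $\kappa=1$. Replace $x_n$ by an orthogonal copy of the simplex with label $-1$. These data are balanced and $2$-orthogonal. Steps 1 and 2 apply to each copy separately. By (10), all opposite coefficients are bounded, so Step 3 holds with $A'=0$.

## C Stable Rank of Leaky ReLU Network

**Lemma C.1.** Let $\kappa<\gamma$. From some time on, every own pair is active. Moreover $|a_{j,r,i}-a_{j,r',i}|=O(\omega)$ at all times, and $f_*\ge c\tau-O(1)$.

*Proof.* Put $\chi=\gamma-\kappa$ and $\tau_\circ=\chi/(32R^2)$. While $\tau\le\tau_\circ$, (5) gives $g_i\ge(1-\chi/2)g_*$, so every $z$ increases by at least $\chi g_*/2$. Let $t_1$ be the first time with $\tau>2\beta/\chi$. Then $\tau_{t_1}=O(\omega)$, and every $z$ is positive from $t_1$ through the first time with $\tau>\tau_\circ$.

Suppose all own pairs are active on $[t_1,t)$. Put
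$$D=\max\{\tau_{t_1},(\alpha+2\beta)/(1-\kappa)\}=O(\omega).$$
We claim that $|a_{j,r,i}-a_{j,r',i}|\le D$ through time $t$. For own pairs, both coefficients lie in $[\Lambda_i-\tau_{t_1},\Lambda_i]$. For opposite pairs, $a_{j,r,i}-a_{j,r',i}$ grows only if $z_{j,r,i}\le0<z_{j,r',i}$. By (2) and induction, the difference is then at most $2\beta+\kappa D$ before the step, and at most $D$ after it. This proves the claim.

Lemma A.1 with $q=1$ gives
$$f_*^{(t)}\ge(1-\kappa-4\alpha)\tau_t-O(\omega).\tag{12}$$
Suppose $z_{y_i,r,i}^{(t)}<0$ for some $r,i$. Then $\tau_t>\tau_\circ$. By the claim, every own pair of $i$ has $z\le O(\omega)$. By (2), every opposite pair of $i$ satisfies
$$z_{-y_i,r',i}\le z_{-y_i,r',i}-z_{y_i,r,i}\le2\beta+R^2\tau_{t_1}+(1-\gamma)\kappa\tau_t.$$
Thus $f_i^{(t)}\le(1-\gamma)\tau_t+O(\omega)$. Together with (12), this gives $(\chi-4\alpha)\tau_\circ\le O(\omega)$, a contradiction. The induction therefore continues for all $t$. ∎

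*Proof of Theorem 4.2.* Since $\sum_i\Lambda_i\ge\tau$, (2) and (6) give $\|w_{j,r}\|=\Theta(\tau)$ for every $\kappa<1$.

Let $\kappa<\gamma$. Lemma C.1, (4) and Lemma F.2 give $\tau=\Theta(\log t)$. The rows of $W_j$ differ by $O(1)$, so the Eckart–Young theorem gives $\|W_j\|_F^2-\|W_j\|_2^2=O(1)$. This proves the upper rate.

If $d\ge n+2$, the restriction of $W_j$ to the orthogonal complement of the data almost surely has rank at least two. It never changes during training. The second singular value of $W_j$ is therefore bounded below, which proves the matching lower rate.

For the second bullet, put $\bar a_i=\mathbb E_ra_{j,r,i}$. Since $a_{j,r,i}\in[\gamma\Lambda_i,\Lambda_i]$,
$$\mathrm{Var}_r(a_{j,r,i})\le(\Lambda_i-\bar a_i)(\bar a_i-\gamma\Lambda_i)\le\frac{(1-\gamma)^2}{4\gamma}\bar a_i^2.$$
Apply (6) and (7) to $W_j-W_j^{(0)}$. The initialization is negligible because $\tau\to\infty$. ∎

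## D Stable Rank of ReLU Network

Here $\gamma=0$ and $\kappa<1$. Put $\tau_\circ=(1-\kappa)/(32R^2)$. By (5) and Lemma A.1,
$$g_i\ge\tfrac{1+\kappa}2g_*\quad\text{while }\tau\le\tau_\circ,\qquad\qquad\Delta\hat f\ge\tfrac{1-\kappa}2qg_*\quad\text{always}.\tag{13}$$
Our goal is a lower bound on $q$ that holds for all time.

**Lemma D.1.** For all $i,t$, either $q_i^{(t)}\ge1/3$, or there is $u\le t$ with $\tau_u>\tau_\circ$ and $q_i^{(t)}\ge f_*^{(u)}/(3R^2T_u)$.

*Proof.* Let $u$ minimize $\Lambda_i-\kappa T$ over the times $0,\dots,t$. An own pair of $i$ that is active at $u$ stays active through $t$. Indeed, by (4) and induction, its net increase since $u$ is at least that of $\Lambda_i-\kappa T$, which is nonnegative. So $q_i^{(t)}\ge q_i^{(u)}$.

If $u=0$, use (8). Otherwise $\Lambda_i^{(u)}\le\kappa T_u$. By (13), this forces $\tau_u>\tau_\circ$, and hence $T_u\ge\tau_\circ/2\ge\beta$. Every own pair of $i$ then has $z^{(u)}\le\beta+2R^2T_u\le3R^2T_u$. Therefore $f_*^{(u)}\le3R^2T_uq_i^{(u)}$. ∎

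**Lemma D.2.** With $\theta=(1-\kappa)/(12R^2)$, we have $f_*\ge c\tau^\theta$ whenever $\tau>\tau_\circ$.

*Proof.* Put $b=(1-\kappa)\tau_\circ/12$. We prove $\hat f\ge b\tau^\theta$ by induction. Before $\tau$ exceeds $\tau_\circ$ we have $q\ge1/3$. At the first time it does, (13) gives $\hat f\ge2b-2\beta\ge b\tau^\theta$.

If the bound has held so far, then $f_*\ge b\tau^\theta/2$ at those times. Lemma D.1 and $T\le\tau$ give $q\ge b\tau^{\theta-1}/(6R^2)$. By (13) and concavity,
$$\Delta\hat f\ge\theta b\tau^{\theta-1}\Delta\tau\ge\Delta(b\tau^\theta).\qquad∎$$

Projecting $W^{(0)}$ onto the span of the data changes no $z$, and changes $W^{(t)}$ by a fixed matrix. We make this projection. Put $\rho=\|W\|_F/\sqrt{nm}$ and $M=-\log L(W)$. By (6), $\rho_0^2\le2\beta^2/(1-\kappa)\le1$. When $f_*>0$,
$$\frac{\bar gf_*}\rho\le\Delta\rho\le2R\sqrt{g_*\bar g},\qquad f_*\le2R\rho,\qquad f_*\le M\le f_*+\log\frac{2g_*}{\bar g}.\tag{14}$$
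The lower bound on $\Delta\rho$ follows from $\langle\Delta W,W\rangle/(nm)=\frac1n\sum_ig_if_i$. The upper bound follows from (6) and holds at all times. The bound $f_*\le2R\rho$ is Cauchy–Schwarz over the $nm$ own pairs. The bounds on $M$ follow from $(1+e^f)^{-1}\le\ell(f)\le e^{-f}$.

**Lemma D.3 (Energy inequality).** Suppose $t<t'$, $\tau_{t'}-\tau_t\le2$, and $f_*\ge F\ge0$ on $[t,t']$. For every $\mu\ge0$,
$$M_{t'}-M_t\ge2\mu(\rho_{t'}-\rho_t)-\mu^2(T_{t'}-T_t)-C\big(F+\log\tfrac1\alpha\big)^{-1/4}-Ce^{-F}.$$

*Proof.* Interpolate $W$ and $T$ linearly in the variable $\tau$. Each step has length at most $\iota=\alpha e^{-F}$, and each $z$ is $2R^2$-Lipschitz. Along this path put $\pi_i=|\ell'(f_i)|/\sum_k|\ell'(f_k)|$. The functions $f_i$ and $\log\pi_i$ are $C$-Lipschitz.

Consider a window $I$ of length $h$. Write $\Delta_I$ for the change across it, and $\pi_i^I$ for $\pi_i$ at its left end. In this proof, implied constants depend only on $R$. Almost everywhere, $M'=(1-O(e^{-F}))\sum_i\pi_if_i'$. Hence
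$$\Delta_IM=\sum_i\pi_i^I\Delta_If_i+O\big(h(h+e^{-F})\big).\tag{15}$$
During step $u$ we have $dw_{j,r}=jn\sum_i\pi_i^{(u)}s_{j,r,i}^{(u)}y_ix_i\,dT$. Let $\bar s_{j,r,i}\in[0,1]$ be the $dT$-average of these slopes over $I$. Taking the inner product with $\Delta_Iw_{j,r}$ gives
$$\frac{\|\Delta_IW\|_F^2}{nm\,\Delta_IT}=\frac1m\sum_{j,r,i}\pi_i^I\,\bar s_{j,r,i}\,\Delta_Iz_{j,r,i}+O\big(h(h+\iota)\big).\tag{16}$$

Call a pair *marked* in $I$ if $\min_I|z|\le2R^2\iota$. An unmarked pair has one sign throughout $I$ and at the start of every step meeting $I$. Its contribution to $\Delta_If_i$ is then exactly $\bar s\Delta_Iz/m$. For a marked pair, the discrepancy is at most $|\Delta_Iz|/m$.

Apply Lemma F.1 to $z_{j,r,i}/(2R^2)$, with $(j,r)$ uniform, $i$ drawn from $\pi^{(t)}$, and $J=\lceil\sqrt{\log(1/\iota)}\rceil$. It supplies a partition of $[\tau_t,\tau_{t'}]$ with $h\le2/J$. Since $\pi_i^I\le C\pi_i^{(t)}$, the weighted discrepancies sum to at most
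$$C(J^{-1/2}+J^J\iota)\le C\big(\log\tfrac1\iota\big)^{-1/4}.$$
The left side of (16) is at least $(\Delta_I\rho)^2/\Delta_IT\ge2\mu\Delta_I\rho-\mu^2\Delta_IT$. Summing (15) and (16) over the partition proves the lemma. ∎

**Lemma D.4.** We have $q\ge c$ at all times. Consequently $f_*\ge c\tau-O(1)$.

*Proof.* Let $H$ be a large constant, chosen before $\omega$. Within this proof, $c$ and $C$ do not depend on $H$. Let $t_k$ be the first time with $\tau\ge2^kH$. On the block $t_k\le t<t_{k+1}$, put
$$\mu_t=(1+2^{-k\theta/8})/H.$$
We prove by induction that
$$f_*^{(t)}\ge\mu_t\rho_t\qquad(t\ge t_0).\tag{17}$$
At $t_0$ we have $\rho\le CH$. By Lemma D.2 and (14), both $f_*-\mu\rho$ and $M-\mu\rho$ are then at least $cH^\theta-C>0$. Now assume (17) on $[t_0,t)$.

*Activations.* On this interval, (14) gives $\Delta\rho\ge\mu\Delta T$. Also $f_*\ge1$. Therefore
$$T\le2H+H\rho\le3H^2f_*.$$
At times before $t_0$ with $\tau>\tau_\circ$, Lemma D.2 gives $f_*/T\ge c/H$. Lemma D.1 now yields
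$$q\ge c/H^2\quad\text{at all times before }t.\tag{18}$$
By (13) and (14), $\rho\ge c\tau/H^2$ on $[t_0,t]$.

*Energy.* Cut any initial part of block $k$ ending by time $t$ into at most $C2^kH$ pieces of $\tau$-length at most $2$. Apply Lemma D.3 with $F=c(2^kH)^\theta$, and use $\Delta\rho\ge\mu\Delta T$. With $\mu$ held at its value on this block, $M-\mu\rho$ loses at most
$$C\big(\log\tfrac1\alpha\big)^{-1/8}(2^kH)^{1-\theta/8}+C2^{-k}.$$
On entering block $k\ge1$, the decrease in $\mu$ adds at least $cH^{-2}2^{k(1-\theta/8)}$ to $M-\mu\rho$. If $\omega$ is small given $H$, this gain covers the first loss term for every $k\ge1$, and that term is at most $1$ for $k=0$. Hence
$$M-\mu\rho\ge cH^\theta-C\quad\text{on }[t_0,t].$$

*Smallest margin.* By (13), (14) and (18), there is a constant $C_1$ such that $g_*\ge C_1H^4\bar g$ implies $\Delta\hat f\ge\Delta\rho$ at times in $[t_0,t)$. Such a step does not decrease $\hat f-\mu\rho$.

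Let $u$ be the last time in $[t_0,t]$ with $g_*<C_1H^4\bar g$, and let $u=t_0$ if there is none. By (14), or by the estimate at $t_0$, we have $f_*-\mu\rho\ge cH^\theta-C\log H$ at time $u$. The step from $u$ costs at most $2R\alpha$, and later steps cost nothing. Passing from $\hat f$ to $f_*$ costs at most $\alpha$. For large $H$, this proves (17) at time $t$.

Thus (18) holds for all time, and (13) gives the last assertion. ∎

*Proof of Theorem 4.3.* Fix $j$, and let $n_j\ge1$ be the size of class $j$. Put
$$v_r=w_{j,r}-w_{j,r}^{(0)},\qquad A_r=\sum_ia_{j,r,i},\qquad P_r=\sum_{y_i=j}a_{j,r,i}\le n_j\tau.$$
An opposite coefficient grows only when $z\le0$, so it is always at most $\alpha+\beta+pA_r$. Thus $(1-\kappa)A_r\le P_r+O(1)$. Summing (3) over class $j$ gives
$$n_jf_*\le R^2\mathbb E_rP_r+\kappa\mathbb E_rA_r+O(1)\le C\,\mathbb E_rP_r+O(1).$$
By Lemma D.4, $\mathbb E_rP_r\ge cn_j\tau$ for large $t$. Now (6) gives
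$$\|\mathbb E_rv_r\|^2\ge(1-\kappa)\frac{(\mathbb E_rP_r)^2}{n_j}\ge cn_j\tau^2,\qquad\|v_r\|^2\le2R^2\tau A_r\le Cn_j\tau^2.$$
Apply (7). The initialization is negligible because $\tau\to\infty$. ∎

## E The Optimal Constant

Throughout this section $(3+4\gamma)\kappa<1$, and $\tau_\circ$ is as in Appendix D.

**Lemma E.1.** An own pair that is initially active stays active and satisfies $z\ge c\tau-O(1)$. Moreover $f_*\ge v\tau-O(\omega)$, where
$$v=\tfrac12(1-\kappa)-2\gamma\kappa-O(\omega)>\kappa.$$

*Proof.* By (4) and (5), no such pair is lost while $\tau\le\tau_\circ$. Suppose none is lost before time $t$. Then $q\ge1/2-\omega$ before $t$, and Lemma A.1 gives the bound on $f_*^{(t)}$.

If $b_{r,i}=1$, then $a_{y_i,r,i}=\Lambda_i$, the largest possible value. By (2), every pair of $i$ satisfies
$$z\le z_{y_i,r,i}+2\beta+(1-\gamma)\kappa\tau.$$
By (3), $f_i\le2\max\{z_{y_i,r,i},0\}+4\beta+\kappa\tau$. Therefore
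$$2\max\{z_{y_i,r,i},0\}\ge(v-\kappa)\tau-O(\omega).$$
The right side is positive when $\tau>\tau_\circ$, which completes the induction. ∎

*Proof of Theorem 4.4.* By Lemma E.1 and (2), the normalized margin is eventually bounded below. Fix $j$. Pass to a subsequence on which $\mathrm{sr}(W_j)$ tends to its limit superior and $W/f_*$ converges. From now on, $w,z,a,f_i$ denote the limits after division by $f_*$.

By Lemma F.3 and linear independence of the data,
$$a_{j',r,i}=\lambda_is_{j',r,i},\qquad s_{j',r,i}\in\partial\sigma(\langle w_{j',r},x_i\rangle),\qquad j'=\pm1.$$
Here $\lambda_i\ge0$ and $f_i\ge1$, with $f_i=1$ whenever $\lambda_i>0$. By Lemma E.1, initially active own pairs have $z>0$ and $s=1$. In particular $W_j\ne0$ and $\lambda_i\le1/v$.

We drop the index $j$. Unless stated otherwise, sums run over class $j$. Put $o_r=\sum_ia_{r,i}x_i$ and $\bar a_i=\mathbb E_ra_{r,i}$. On opposite pairs, $s$ is nonincreasing in $z$. Hence
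$$\big\langle(w_r-o_r)-(w_{r'}-o_{r'}),\,w_r-w_{r'}\big\rangle=\sum_{y_k=-j}\lambda_k(s_{r,k}-s_{r',k})(z_{r,k}-z_{r',k})\le0.$$
It follows that $\|w_r-w_{r'}\|\le\|o_r-o_{r'}\|$. Together with (6), this gives
$$\mathrm{Var}_r(w_r)\le\mathrm{Var}_r(o_r),\qquad\|\mathbb E_rw_r\|^2\ge(1-\kappa)\sum_iG_{ii}\bar a_i^2.\tag{19}$$

**First bullet.** Write $s_{r,i}=\gamma+(1-\gamma)(b_{r,i}+d_{r,i})$, where $d_{r,i}\ge0$ and $b_{r,i}+d_{r,i}\le1$. Put $\bar d_i=\mathbb E_rd_{r,i}$. Let $B_r$ and $D_r$ be the centered versions of $(\lambda_ib_{r,i})_i$ and $(\lambda_id_{r,i})_i$. Then
$$\mathrm{Var}_r(o_r)=(1-\gamma)^2\,\mathbb E_r(B_r+D_r)^\top G(B_r+D_r),$$
with $G$ restricted to class $j$. Put $Q=\sum_iG_{ii}\lambda_i^2$. We bound the expectation in three parts.

- The diagonal of $G$ contributes at most $Q/4$.
- The term $D_r^\top\tilde GD_r$ contributes at most $\kappa\sum_i\lambda_i^2\bar d_i$.
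- The term $(B_r+2D_r)^\top\tilde GB_r$ contributes at most $3Q\sqrt{\omega+2/n}$.

The last bound holds because $\|B_r+2D_r\|\le3\sqrt Q$ and, by (8),
$$\mathbb E_r\|\tilde GB_r\|^2\le np^2\big(1+n(\omega+p)\big)Q\le(\omega+2/n)Q.$$
Therefore
$$\mathrm{Var}_r(o_r)\le(1-\gamma)^2\sum_iG_{ii}\lambda_i^2\Big(\tfrac14+\kappa\bar d_i+3\sqrt{\omega+2/n}\Big).$$
Put $\vartheta=(1-\gamma)/(1+\gamma)$. By (8),
$$\bar a_i^2\ge(1+\gamma)^2\lambda_i^2\big(\tfrac14+\vartheta\bar d_i-O(\omega)\big).$$
The hypothesis gives $\vartheta\ge1-\kappa\ge\kappa$. Thus
$$\mathrm{Var}_r(o_r)\le\big(\vartheta^2+O(\sqrt{\omega+1/n})\big)\sum_iG_{ii}\bar a_i^2.$$
For small $\omega$ and large $n$, (7) and (19) bound the stable rank by $1+\vartheta^2/(1-\kappa)+\varepsilon=\Psi(\kappa,\gamma)+\varepsilon$.

**Second bullet.** Here the constants in $O(\kappa)$ are absolute. For small $c_0$, every example has $\lambda_i\le3$, so every pair satisfies $z=G_{ii}a+O(\kappa)$. An opposite pair has either $a=\gamma\lambda_i$ or $z\le0$. In both cases $a=O(\kappa)$.

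For $i$ in class $j$ we have $\bar a_i\ge\lambda_i/3$. Since $\gamma\le\kappa$, (3) gives
$$f_i=(1+O(\kappa))G_{ii}\bar a_i+O(\kappa).$$
As $f_i\ge1$, this forces $\lambda_i>0$, and so $f_i=1$. Hence
$$G_{ii}\bar a_i=1+O(\kappa).\tag{20}$$

Put $h_{r,i}=\lambda_i-a_{r,i}$ and $U_r=\sum_ih_{r,i}$, with averages $\bar h_i$ and $\bar U$. Put $\bar A=\sum_i\bar a_i$. If $h_{r,i}>0$, then $z_{r,i}\le0$, so
$$\gamma G_{ii}\lambda_i\le G_{ii}a_{r,i}\le p\Big(\sum_k\lambda_k-U_r\Big)+O(\kappa^2).$$
Multiply by $h_{r,i}$, sum over $i$ and average over $r$. Using $\mathbb E_rU_r^2\ge\bar U^2$ and (20), we obtain
$$\gamma\sum_iG_{ii}\lambda_i\bar h_i\le\bar U\big(p\bar A+O(\kappa^2)\big)\le(1+O(\kappa))\kappa\bar U.$$
By (20) and Cauchy–Schwarz, the left side is at least
$$(1-O(\kappa))\gamma\sum_i\bar h_i\Big(1+\frac{\bar h_i}{\bar a_i}\Big)\ge(1-O(\kappa))\gamma\bar U\Big(1+\frac{\bar U}{\bar A}\Big).$$
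Thus $1+\bar U/\bar A\le(1+O(\kappa))\kappa/\gamma$. This also holds when $\bar U=0$, since $\kappa\ge\gamma$.

Finally, $\mathrm{Var}_r(a_{r,i})\le\bar h_i\bar a_i$. By (6), (19) and (20),
$$\mathrm{Var}_r(w_r)\le(1+O(\kappa))\bar U,\qquad\|\mathbb E_rw_r\|^2\ge(1-O(\kappa))\bar A.$$
Now (7) completes the proof. ∎

## F Auxiliary Lemmas

The first lemma uses the standard square-function argument of quantitative differentiation (compare Dorronsoro, 1985).

**Lemma F.1.** Let $z$ be a random $1$-Lipschitz function on an interval of length at most $2$. Let $J\ge1$ be an integer and $\iota\ge0$. For some $k\in[J]$, the partition into $J^k$ equal windows $I$ satisfies
$$\mathbb E\sum_I|\Delta_Iz|\,\mathbf 1\{\min_I|z|\le\iota\}\le8J^{-1/2}+2J^J\iota.$$

*Proof.* Let $D_k$ be the function equal to the average slope of $z$ on each window of level $k$. The differences $D_k-D_{k-1}$ are orthogonal in $L^2$, and $\|D_J\|_2^2\le2$. So some $k\in[J]$ has $\mathbb E\|D_k-D_{k-1}\|_1\le2J^{-1/2}$.

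Fix a window $Q$ of level $k-1$, with slope $D$, and put $e_Q=\int_Q|D_k-D|$. Suppose some subwindows of $Q$ are counted in the sum. Let $U$ be the interval from the first such subwindow to the last, inclusive. Then $|\Delta_Uz|\le2\iota+2|Q|/J$. The contribution of $Q$ is at most
$$\int_U|D_k|\le|D||U|+e_Q\le|\Delta_Uz|+2e_Q.$$
Sum over $Q$ and take expectations. ∎

**Lemma F.2** (as in Kou et al., 2023). Let $x_t\ge0$ be nondecreasing. If $\Delta x\le Ce^{-x}$, then $x_t\le\log t+O(1)$. If $\Delta x\ge ce^{-x}$, then $x_t\ge\log t-O(1)$.

*Proof.* The increments of $e^{x_t}$ are at most $Ce^C$ in the first case and at least $c$ in the second. ∎

**Lemma F.3** (Schechtman and Schreuder, 2025, main theorem). Let $f_1,\dots,f_n$ be locally Lipschitz, semialgebraic and positively $1$-homogeneous. Run constant-step gradient descent on $\frac1n\sum_i\ell(f_i(W))$, using a measurable selection of Clarke subgradients of each $f_i$. Suppose
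$$\liminf_{t\to\infty}\min_if_i(W^{(t)})/\|W^{(t)}\|_F>0.$$
Then every limit point of $W^{(t)}/\|W^{(t)}\|_F$ has a positive multiple $\bar W$ such that
$$f_i(\bar W)\ge1,\qquad\bar W\in\sum_i\lambda_i\,\partial f_i(\bar W),\qquad\lambda_i\ge0,\qquad\lambda_i(f_i(\bar W)-1)=0.$$

Our margins satisfy these hypotheses. Each is a sum of functions of separate neurons, so its Clarke subdifferential is the product of the neuronwise subdifferentials. In Appendix E, the factor $1/m$ is absorbed into $\lambda_i$.
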